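# An Iterative Aggregation Procedure for Markov Decision Processes with a Global Rate Set by the Partition

Claude

*Autonomous unpublished manuscript*

An iterative aggregation procedure is given for Markov decision processes (MDPs) with $N$ states, $K$ actions and discount factor $\beta<1$. An iteration solves a quadratic subproblem on each subset of a partition of the states, and a convex master problem with one variable per subset. With exact master solutions, the whole sequence of primal and dual estimates converges to an optimal pair for every MDP, partition and starting point. The Bellman residual is reduced by a factor $2^s$ within $O(\kappa L^2s)$ iterations, where $L=\lceil\log_2(4NK/(1-\beta))\rceil$. Here $\kappa$ measures, in the worst case over policies, how much values can differ between two states of the same subset. Among local procedures the linear dependence on $\kappa$ is necessary. The master problem has a term for each state-action pair. A variant whose master problem has size depending only on the number of subsets obeys the same bound for the values, with a coupling term added to $\kappa$. An example shows that Mendelssohn's procedure, as printed, need not converge.

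---

AGGREGATION is attractive when a process moves quickly inside certain groups of states and slowly between them. Successive approximations is held back by the slow movement, which a small master problem ought to be able to handle directly. Mendelssohn [1982] proposed a primal-dual procedure of this kind for discounted MDPs. His main theorem asserts that a subsequence of the iterates converges to optimal primal and dual solutions. No rate is given, although a gain over successive approximations is anticipated. It is shown in Section 2 that the theorem fails for the procedure as printed, so that the steps must be changed before the statement can be strengthened.

The major result of this paper is a procedure for which the whole sequence converges and the anticipated gain can be proven. Up to logarithms, the horizon $1/(1-\beta)$ in the bound for successive approximations is replaced by a constant $\kappa\le 2/(1-\beta)$ which compares only states lying in the same subset. No irreducibility, reversibility or closeness to a solution is assumed, and $\kappa$ need not be known. For the weakly coupled processes described in Section 1, $\kappa$ stays bounded as the coupling tends to 0 and $\beta$ tends to 1.

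The closest earlier procedures are those of Schweitzer, Puterman and Kindle [1985] and of Bertsekas and Castañon [1989]. They are developed mainly for a fixed policy, and their gains are supported by computation or by analysis of special structures. For linear equations, local convergence of iterative aggregation is proven in Mandel and Sekerka [1983] and, with estimates of the asymptotic rate, in Earle and Van Koten [2022]. Chen et al. [2021] treat the control problem, but converge to a neighborhood of the solution. The constant $\kappa$ is a maximum norm version of the approximation property used in two-grid theory for linear systems (Brezina et al. [2010], Notay [2010]). No global bound of the present kind for general MDPs and partitions is known to the author.

Without aggregation, anchored value iteration reduces the residual at rate $1/t$, with constants measured over the entire state space (Lee and Ryu [2023], Zurek and Chen [2025]). Restarting it gives a bound like the present one when the partition has a single subset, so the interest here is in several subsets. The general running times reviewed in Graur, Sidford and Tu [2026] are either polynomial in the horizon or at least quadratic in $N$. For a fixed number of subsets, Corollary 2.1 gives $\kappa$ times the number of nonzero transition probabilities, up to logarithms.

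Several ingredients are borrowed. They are exponential multipliers (Tseng and Bertsekas [1993], Cominetti and San Martín [1994]), the restriction of the linear program to a subspace (Schweitzer and Seidmann [1985]), the predictor step of Popov [1980], and restarting under quadratic growth (Necoara, Nesterov and Glineur [2019]). The weights in the subproblems, and the matching correction of the dual variables, come from the area-convex regularizer of Sherman [2017]; see also Jambulapati and Tian [2023]. Jambulapati et al. [2022] obtain a linear rate with that regularizer by regularizing both sides of the game. Here the missing curvature is derived from the partition, by Theorem 2.1.

## 1. THE MODEL

There are $N$ states and $K$ actions. Action $k$ in state $i$ costs $c(i,k)$ and leads to state $j$ with probability $p(i,j{:}k)$. The discount factor is $\beta\in[0,1)$. Put

$$H=1/(1-\beta),\qquad L=\lceil\log_2(4NKH)\rceil .$$

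Products, quotients and functions of vectors are taken entrywise. A dot denotes the inner product, $\|\cdot\|$ the maximum norm, $e_i$ a unit vector and $\mathbf 1$ a vector of ones. Let $A$ and $B$ be the $NK\times N$ matrices whose $(i,k)$th rows are $e_i-\beta p(i,\cdot{:}k)$ and $e_i+\beta p(i,\cdot{:}k)$. Then $|A|\le B$, and the row sums of $B$ are at most 2. The optimal value vector $\bar v$ solves the first of the dual linear programs (d'Epenoux [1963])

$$\max\{\mathbf 1\cdot v: Av\le c\},\qquad \min\{c\cdot u: A^Tu=\mathbf 1,\ u\ge0\}.\tag{1.1}$$

Define

$$r(v)(i)=\max_k\,(Av-c)(i,k),\qquad g(u)=\mathbf 1-A^Tu,\qquad m(u)=B^Tu .$$

Thus $r$ is the Bellman residual, with $r(\bar v)=0$, and $g$ is the dual infeasibility.

A policy $\pi$ is stationary and possibly randomized. Its transition matrix is $P_\pi$, and $G_\pi=(I-\beta P_\pi)^{-1}$. The vector $x=G_\pi^T\mathbf 1$ satisfies $x\ge\mathbf 1$ and $\mathbf 1\cdot x=NH$. The dual feasible vectors are exactly those of the form $u(i,k)=x(i)\pi(k\mid i)$.

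Let $S_1,\dots,S_{N'}$ be a partition of the states, and let $\Phi$ be the matrix whose columns are the indicators of the subsets. Write $\operatorname{osc}(v)$ for the largest difference $v(i)-v(j)$ with $i$ and $j$ in the same subset. Let $\kappa$ be the least number, not less than 1, such that

$$\operatorname{osc}(G_\pi f)\le\kappa\|f\|\quad\text{for all }\pi\text{ and }f.\tag{1.2}$$

Equivalently, two rows of $G_\pi$ from the same subset are within $\kappa$ in the $\ell_1$ norm. Let $\kappa_1$ be the value of $\kappa$ for the partition with one subset. Then $\kappa\le\kappa_1\le2H$. Let $\delta\in(0,1]$ be an upper bound on the probability of leaving the current subset in one period.

*Example.* Suppose each $S_n$ contains a state $j_n$ such that, under every policy and from every $i\in S_n$, the expected time to reach $j_n$ or to leave $S_n$ is at most $\tau$, where $\tau\ge1$. Take $\|f\|\le1$ and stop the process at that time. The costs before stopping contribute at most $\tau$ to $|G_\pi f(i)-G_\pi f(j_n)|$. Discounting contributes at most $(1-\beta)\tau H=\tau$. Leaving first has probability at most $\delta\tau$, and so contributes at most $\delta\tau\kappa_1$. Hence

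$$\kappa\le4\tau+2\tau\delta\kappa_1 .$$

Suppose also that $1-\beta\ge\delta/\Gamma$, or that some state is entered with probability at least $\delta/\Gamma$ from every state under every action. Then $\kappa_1\le2\Gamma/\delta$, in the second case by coupling. Thus $\kappa+\delta\kappa_1=O(\tau(1+\Gamma))$, whatever $N$, $N'$, $\delta$ and $\beta$ may be. By contrast, successive approximations started at $\bar v+\Phi e_n$ still has error at least $\beta^t(1-\delta)^t$ after $t$ steps.

For positive vectors define

$$D(u,u')=\sum\big(u\log(u/u')-u+u'\big),\qquad h(u,u')=\sum\big(\sqrt u-\sqrt{u'}\big)^2 .$$

The following standard inequalities are used in Section 2:

$$h(u,u')=h(u',u)\le D(u,u'),\qquad \|u-u'\|_1\le2\sqrt{h(u,u')\,\mathbf 1\cdot u}+h(u,u').\tag{1.3}$$

## 2. THE ALGORITHM AND ITS PROPERTIES

The need for new steps is seen from Step (iii) of Mendelssohn [1982]. A multiple of the current value estimate satisfies every constraint of his subproblem (2.1b) with equality, and is therefore its solution. Ratios of values within a subset can never change.

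For example, take two absorbing states in one subset, one action, costs $(1,2)$, $\beta=1/2$ and $v^0=u^0=(1,1)$. Let $\bar c_t\in[1,2]$ be the average cost with weights $u^t$. His steps give

$$v^{t+1}=(2\bar c_t,2\bar c_t),\qquad u^{t+1}(i)=\{4u^t(i)/(\mathbf 1\cdot u^t)+\bar c_t-c(i)\}^+ .$$

Since $u^t(1)$ stays positive, the iterates are defined, nonnegative and bounded. But $\bar v=(2,4)$, so no subsequence converges to $\bar v$, contrary to his Theorem 2.2.

The new procedure is divided into stages, and each stage into rounds. Choose any $v_0$ and any $\rho>0$ with $\|r(v_0)\|\le\rho$. A guess $\hat\kappa$ for $\kappa$ is kept, initially 1. Put

$$R=3\hat\kappa L,\qquad \gamma=32,\qquad \omega=2^{-10},\qquad \alpha=\omega/(2R),\qquad T=16/\alpha .$$

At stage $s=1,2,\dots$ let $\eta=2^{-s}\rho/L$ and $\tilde c=(c-Av_{s-1})/\eta$, and define

$$u(y)=\exp(Ay-\tilde c),\qquad F(y)=\mathbf 1\cdot u(y)-\mathbf 1\cdot y.\tag{2.1}$$

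The stage starts with $y=0$. A round begins by setting $y^0=y+\Phi z$, where $z$ minimizes $F(y+\Phi z)$, and $u^0=u(y^0)$, $b^0=w^0=0$. Write $g^t=g(u^t)$ and $m^t=m(u^t)$. The following iteration is then performed for $t=0,\dots,T-1$.

*Step (i).* Let $w^{t+1}$ solve

$$\text{Maximize }\ (b^t+g^t)\cdot w-\gamma\,m^t\cdot w^2\qquad\text{s.t. }\operatorname{osc}(y^0+w/\alpha)\le R.\tag{2.2}$$

This separates into one subproblem for each subset.

*Step (ii).* Form the trial values and the row weights:

$$\hat y=\frac{y^t+\alpha y^0+w^{t+1}}{1+\alpha},\qquad \sigma^{t+1}=\gamma B\big((w^{t+1})^2\big),\qquad \hat u=u(\hat y)\exp(-\sigma^{t+1}).\tag{2.3}$$

*Step (iii).* Solve the master problem in $N'$ variables:

$$\text{Minimize }\ \hat u\cdot\exp(A\Phi z)-\mathbf 1\cdot\Phi z.\tag{2.4}$$

*Step (iv).* Set $y^{t+1}=\hat y+\Phi z$, $u^{t+1}=\hat u\exp(A\Phi z)$ and $b^{t+1}=b^t+g^{t+1}$.

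The round ends by replacing $y$ with the average of $y^1,\dots,y^T$.

A stage consists of $3L+1$ rounds, with $s$ further rounds if $s$ is a power of 2 (including $s=1$). Its result is $v_s=v_{s-1}+\eta y$. The dual estimate is $u_s=u(y)$ if $s$ is a power of 2, and $u_s=u_{s-1}$ otherwise. The stage is accepted if

$$\|r(v_s)\|\le2^{-s}\rho\quad\text{and, when $s$ is a power of 2,}\quad\|g(u_s)\|_1\le2^{-s}.\tag{2.5}$$

If not, $\hat\kappa$ is doubled and the stage is repeated.

*Comment.* Every step is well defined. Let $u'$ be a positive dual feasible vector, so that $\mathbf 1\cdot y=u'\cdot Ay$. Since $A$ is injective, $F$ and the objective in (2.4) are strictly convex and coercive. Their optimality conditions give the aggregated dual constraints

$$\Phi^Tg^t=0\qquad(t=0,\dots,T).\tag{2.6}$$

As $\hat y$ is a convex combination of $y^t$ and $y^0+w^{t+1}/\alpha$, all vectors $y$ and $y^t$ have oscillation at most $R$. Since $m^t>0$, (2.2) has a unique solution. On each subset, $y^0+w/\alpha$ is its unconstrained optimum truncated to an interval of length $R$. The position of the interval minimizes a convex piecewise quadratic function of one variable and is found by sorting. Outside the master problem, an iteration needs a bounded number of passes through the data and $O(N)$ working storage, because $u^t$ can be recomputed from $y^t$ and $w^t$.

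The first result is a familiar mean value property of the residual.

**LEMMA 2.1.** *For all $v$ and $v'$,*

$$\operatorname{osc}(v-v')\le\kappa\|r(v)-r(v')\|,\qquad \|v-v'\|\le H\|r(v)-r(v')\| .$$

*Proof.* Let $k$ and $k'$ attain the maxima in $r(v)(i)$ and $r(v')(i)$. Then $r(v)(i)-r(v')(i)$ lies between the entries $(i,k')$ and $(i,k)$ of $A(v-v')$. Mixing these two actions at each state gives a policy with $v-v'=G_\pi(r(v)-r(v'))$. ∎

By duality, (1.2) bounds the total change in occupation caused by moving initial mass within subsets. The next theorem shows that, at the price of a logarithm, it also bounds the relative change at each state, however rarely that state is visited.

**THEOREM 2.1.** *Let $\pi$ be a policy, $x=G_\pi^T\mathbf 1$, and $\Phi^Tq=0$. Then*

$$\|(G_\pi^Tq)/x\|\le2\kappa L\,\|q/x\|,\qquad \sum(G_\pi^Tq)^2/x\le4\kappa^2L\sum q^2/x .$$

*Remark.* The proof is a level set argument in the spirit of John and Nirenberg [1961]. Entrywise bounds of a different form are given in Thiede, Van Koten and Weare [2015]. For a single subset, mean square bounds in terms of mixing times are given in Chatterjee [2023].

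*Proof.* Assume $|q|\le x$, and put $y=G_\pi^Tq$. If $q(i)>0$, let $\nu_i$ be the negative part of $q$ on the subset containing $i$, normalized to have sum 1. Otherwise let $\nu_i=e_i$. For $0\le a\le q^+$ define

$$Y(a)=\sum_ia(i)\,G_\pi^T(e_i-\nu_i).$$

Then $Y(q^+)=y$, and (1.2) gives $\|Y(a)-Y(a')\|_1\le\kappa\|a-a'\|_1$. In particular $\|y\|_1\le\kappa\|q\|_1/2$.

Let $W(\lambda)=\sum(y-\lambda x)^+$, and fix $\lambda\ge2\kappa$. Consider the map which sends $a$ to the projection of $a+\lambda x-Y(a)$ onto the box $[0,q^+]$. By Brouwer's theorem it has a fixed point $a$. With $y'=Y(a)$,

$$a(i)>0\ \Rightarrow\ y'(i)\le\lambda x(i),\qquad a(i)<q^+(i)\ \Rightarrow\ y'(i)\ge\lambda x(i).$$

The vector $d=y'-\lambda x$ satisfies $d\le a+\beta P_\pi^Td$, and $a$ vanishes wherever $d$ is positive. Hence $d^+\le\beta P_\pi^Td^+$. Summing the entries gives $d^+=0$. Thus $y'\le\lambda x$, and so $W(\lambda)\le\sum(y-y')^+$.

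Let $J=\{i:a(i)<q^+(i)\}$. On $J$ one has $y'=\lambda x$. Moreover $\|y-y'\|_1\le\kappa\sum_Jx$. Therefore

$$W(\lambda-2\kappa)\ge\sum_J(y-y'+2\kappa x)\ge2\|y-y'\|_1-\sum(y'-y)^+\ge2W(\lambda).$$

Since $W(0)\le\kappa NH$, it follows that $W(2\kappa(L-1))\le\kappa$. As $x\ge\mathbf 1$, this gives $y\le2\kappa Lx$. The same argument applies to $-q$, which proves the first inequality.

Let $\Pi$ replace a vector by its $x$-weighted average on each subset. Consider the linear map

$$\xi\mapsto G_\pi^T\big(x(\xi-\Pi\xi)\big)/x .$$

Its norm is at most $4\kappa L$ in the maximum norm, and at most $\kappa$ in the $x$-weighted $\ell_1$ norm. By the Cauchy-Schwarz inequality (Schur's test), its squared norm in the $x$-weighted $\ell_2$ norm is at most the product of these numbers. Taking $\xi=q/x$, for which $\Pi\xi=0$, proves the second inequality. ∎

The main result can now be stated.

**THEOREM 2.2.** *Let the MDP, the partition and $v_0$ be arbitrary, and let the subproblems and master problems be solved exactly. Then the whole sequence $(v_s,u_s)$ converges to a pair of optimal solutions of (1.1). For every $s\ge1$,*

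$$\|r(v_s)\|\le2^{-s}\rho,\qquad\|v_s-\bar v\|\le2^{-s}H\rho,\qquad\|g(u_s)\|_1\le2^{-s/2}.$$

*Stage $s$ is accepted after a total of $O(\kappa L^2s)$ iterations, where the implied constant is absolute.*

*Proof.* The main task is to show that a stage is accepted whenever $\hat\kappa\ge\kappa$. Consider such a stage. Then $R\ge3\kappa L$. Also $\|r(v_{s-1})\|\le2\eta L$, that is, $|\min_k\tilde c(i,k)|\le2L$ for each $i$.

Let $y^*$ minimize $F$, and put $u^*=u(y^*)$. Then $A^Tu^*=\mathbf 1$, so $u^*(i,k)=x(i)\pi(k\mid i)$ for some $\pi$, with $x=G_\pi^T\mathbf 1$. Put $m^*=m(u^*)=2x-\mathbf 1$, and let $\Pi$ be the $x$-weighted averaging used above. With $\psi(a)=\exp(a)-1-a$, direct calculation gives

$$\Delta(y):=F(y)-F(y^*)=u^*\cdot\psi\big(A(y-y^*)\big)=D(u^*,u(y)).\tag{2.7}$$

(i) *If $\Delta(y)\le1/4$, then $\|r(v_{s-1}+\eta y)\|\le\eta L$. Moreover $\operatorname{osc}(y^*)\le R$ and $\Delta(0)\le16^L$.*

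By (1.3), (2.7) and the triangle inequality, the square roots of $\sum_ku(y)(i,k)$ and of $x(i)$ differ by at most $1/2$. Since $1\le x(i)\le NH$,

$$1/(4K)\le\max_ku(y)(i,k)\le4NH .$$

The first assertion follows, because $r(v_{s-1}+\eta y)(i)=\eta\log\max_ku(y)(i,k)$.

Apply it to $y^*$. Lemma 2.1, used for $v_{s-1}+\eta y^*$ and $v_{s-1}$, gives $\operatorname{osc}(y^*)\le3\kappa L$ and $\|y^*\|\le3HL$. Hence $\Delta(0)\le NK\exp(2L)+3NHL\le16^L$.

(ii) *If $\operatorname{osc}(y)\le R$ and $\xi=(I-\Pi)(y-y^*)$, then $x\cdot\xi^2\le4R^2\Delta(y)$.*

Note that $\|\xi\|\le2R$. Put $\theta=1/(2R^2)$, $q=\theta x\xi$ and $f=(G_\pi^Tq)/x$. Then $\Phi^Tq=0$, and Theorem 2.1 gives

$$\|f\|\le2\kappa L/R\le1,\qquad x\cdot f^2\le4\kappa^2L\theta^2\,x\cdot\xi^2\le(\theta/2)\,x\cdot\xi^2 .$$

For a number $f\ge-1$, the supremum of $fa-\psi(a)$ over $a$ is $(1+f)\log(1+f)-f\le f^2$. Apply this to row $(i,k)$ of (2.7) with the number $f(i)$. The result is

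$$\Delta(y)\ge(xf)\cdot(I-\beta P_\pi)(y-y^*)-x\cdot f^2=q\cdot(y-y^*)-x\cdot f^2\ge(\theta/2)\,x\cdot\xi^2 .$$

(iii) *Each round divides $\Delta(y)$ by at least 4.*

Put $w^*=\alpha(I-\Pi)(y^*-y^0)$. By (i), $w^*$ is feasible in (2.2) and $\|w^*\|\le\omega$. By (ii),

$$\gamma\,m^*\cdot(w^*)^2\le2\gamma\omega^2\Delta(y^0).\tag{2.8}$$

Also $\|w^t\|\le\omega$ for all $t$. Indeed, the constraint in (2.2) is unaffected by adding a constant on a subset. So (2.6) and optimality imply that $w^{t+1}$ has $m^t$-weighted average zero on each subset, while $\operatorname{osc}(w^{t+1})\le2\alpha R=\omega$.

Two elementary estimates are needed. Let $u,u'>0$ and $\|w\|,\|w'\|\le\omega$. Then

$$|u-u'|\cdot B|w-w'|\le h(u,u')/4+16\,m(u)\cdot(w-w')^2,\tag{2.9a}$$

$$\gamma\,\big|(u-u')\cdot B(w^2-w'^2)\big|\le h(u,u')/64+m(u)\cdot(w-w')^2.\tag{2.9b}$$

To prove the first, put $d=|\sqrt u-\sqrt{u'}|$ and $a=B|w-w'|\le1/8$. Entrywise,

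$$|u-u'|\,a\le(2\sqrt u\,d+d^2)\,a\le d^2/4+8ua^2,\qquad a^2\le2B\big((w-w')^2\big).$$

The second follows from the first, since $\gamma\|w+w'\|\le1/16$.

Write $D_t=D(u^*,u^t)$ and $E_t=D(u^t,u^{t-1})$, with $E_0=0$ and $\sigma^0=0$. Let $\phi_t(w)=b^t\cdot w-\gamma m^t\cdot w^2$. For every $w$ feasible in (2.2) with $\|w\|\le\omega$,

$$\phi_t(w)-\phi_t(w^t)\le E_t/2-15\,m^t\cdot(w-w^t)^2.\tag{2.10}$$

This is clear for $t=0$. For $t\ge1$ the left side equals

$$(b^t-2\gamma m^tw^t)\cdot(w-w^t)-\gamma m^t\cdot(w-w^t)^2,$$

and the optimality of $w^t$ gives $(b^{t-1}+g^{t-1}-2\gamma m^{t-1}w^t)\cdot(w-w^t)\le0$. The two coefficient vectors differ by

$$g^t-g^{t-1}-2\gamma(m^t-m^{t-1})w^t,$$

whose absolute value is at most $(17/16)B^T|u^t-u^{t-1}|$. Now (2.9a) and (1.3) give (2.10).

By Steps (ii) and (iv), the vector

$$(y^{t+1}-y^t)+\alpha(y^{t+1}-y^*)-(w^{t+1}-w^*)$$

lies in the range of $\Phi$. By (2.6) it is orthogonal to $A^T(u^{t+1}-u^*)=-g^{t+1}$. Furthermore,

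$$Ay^t=\log u^t+\tilde c+\sigma^t,\qquad (u^{t+1}-u^*)\cdot\log(u^{t+1}/u^t)=D_{t+1}-D_t+E_{t+1}.$$

With $I_t=(u^t-u^*)\cdot A(y^t-y^*)$, the orthogonality therefore reads

$$D_{t+1}-D_t+E_{t+1}+(u^{t+1}-u^*)\cdot(\sigma^{t+1}-\sigma^t)+g^{t+1}\cdot(w^{t+1}-w^*)+\alpha I_{t+1}=0.\tag{2.11}$$

Define

$$V_t=D_t+E_t/2+b^t\cdot(w^t-w^*)-u^*\cdot\sigma^t+\gamma\,m^*\cdot(w^*)^2 .$$

Substituting (2.11), and then using (2.10) and (2.9b) with $u=u^t$, yields

$$\begin{aligned}V_{t+1}-V_t+\alpha I_{t+1}={}&-(E_t+E_{t+1})/2+\phi_t(w^{t+1})-\phi_t(w^t)\\&-(u^{t+1}-u^t)\cdot(\sigma^{t+1}-\sigma^t)\ \le\ 0.\end{aligned}\tag{2.12}$$

The same two inequalities give

$$\begin{aligned}V_t&=D_t+E_t/2+\phi_t(w^t)-\phi_t(w^*)+\gamma(u^t-u^*)\cdot B\big((w^t)^2-(w^*)^2\big)\\&\ge D_t/2+14\,m^t\cdot(w^t-w^*)^2 .\end{aligned}\tag{2.13}$$

It remains to bound $I_t$ from below. Let $\bar V=\max_{0\le t\le T}V_t$. From $u^*\le2u^t+2(\sqrt{u^*}-\sqrt{u^t})^2$ and (2.13),

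$$m^*\cdot(w^t-w^*)^2\le2m^t\cdot(w^t-w^*)^2+16\omega^2D_t\le V_t/7 .$$

Also $m^*\cdot(w^*)^2\le V_0/\gamma$. Hence $m^*\cdot(w^t)^2\le\bar V/2$. Since $0\le\sigma^t\le2\gamma\omega^2$, it follows that

$$u^*\cdot(\sigma^t)^2\le\gamma^2\omega^2\bar V=\bar V/1024 .$$

For real $\ell$ and $0\le\sigma\le1/4$,

$$(\exp(\ell)-1)(\ell+\sigma)\ge\psi(\ell)-\psi(-\sigma)\ge\psi(\ell+\sigma)/2-2\sigma^2 .$$

The first inequality is the convexity of $\psi$. The second uses $\psi(-\sigma)\le\sigma^2/2$ and

$$\max_\ell\,\{\psi(\ell+\sigma)-2\psi(\ell)\}=-\log\big(1-(\exp(\sigma)-1)^2\big)\le2\sigma^2 .$$

Take $\ell=\log(u^t/u^*)$ and $\sigma=\sigma^t$ entrywise, so that $\ell+\sigma=A(y^t-y^*)$. Summing with weights $u^*$ gives $I_t\ge\Delta(y^t)/2-\bar V/512$. Since $\alpha T=16$, (2.12) now implies

$$V_t+\frac\alpha2\sum_{j=1}^t\Delta(y^j)\le V_0+\bar V/32\qquad(0\le t\le T).$$

Thus $\bar V\le32V_0/31$, and the average of $\Delta(y^1),\dots,\Delta(y^T)$ is at most $4V_0/31$. By (2.8), $V_0\le(1+2^{-14})\Delta(y^0)$. Since $\Delta$ is convex and $\Delta(y^0)\le\Delta(y)$, this proves (iii).

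(iv) *The stated bounds hold, and the whole sequence converges.*

By (i) and (iii), $\Delta(y)\le4^{-L-1}$ after $3L+1$ rounds, so the first test in (2.5) is passed. After $s$ further rounds, (1.3) gives

$$\|g(u(y))\|_1\le2\|u(y)-u^*\|_1\le6\sqrt{NH\,\Delta(y)}\le2^{-s}.$$

A stage can therefore fail only if $\hat\kappa<\kappa$. Consequently $\hat\kappa<2\kappa$ always, and the guesses used in failed attempts sum to less than $2\kappa$.

A round has $O(\hat\kappa L)$ iterations. The accepted stages up to $s$ contain at most $(3L+3)s$ rounds in all, and each failed attempt has at most $3L+1+s$. The total is $O(\kappa L^2s)$ iterations. The error bounds follow from (2.5) and Lemma 2.1.

Finally, let $s$ run through the powers of 2. The $u_s$ are bounded, since $(1-\beta)\mathbf 1\cdot u_s=N-\mathbf 1\cdot g(u_s)$. They satisfy $\eta\log u_s=Av_s-c$, where $\eta\to0$ and $v_s\to\bar v$. So every limit point is dual feasible and vanishes on the rows which are slack at $\bar v$. It is optimal by complementary slackness.

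If $u'$ and $u''$ are limit points, then $A^T(u'-u'')=0$ and $c\cdot(u'-u'')=0$. Hence $(u'-u'')\cdot\log u_s=0$ for every such $s$. If some entry were zero in $u'$ and positive in $u''$, this sum would tend to $+\infty$ along a subsequence converging to $u'$. By symmetry, $u'$ and $u''$ have the same support. Passing to the two limits gives $(u'-u'')\cdot(\log u'-\log u'')=0$ on that support, and so $u'=u''$. ∎

Exact master solutions are not essential. In the next statement, arithmetic operations on real numbers, comparisons, square roots and exponentials each count as one operation.

**COROLLARY 2.1.** *Let $M$ be the number of nonzero transition probabilities. A vector within $2^{-s}H\rho$ of $\bar v$ can be computed deterministically in $O\big(\kappa L^3s\,N'^2(M+N'^2)\big)$ operations.*

*Proof.* Omit the dual estimates, their test and their extra rounds. Put $\zeta=1/(16T^2)$, and solve each master problem, including the first of a round, to within $\zeta^2/(9NH)$ of its minimum. Let $y^t$ and $u^t$ still denote the exact solutions. By (2.6), $\mathbf 1\cdot u^t=NH$. As in (2.7), the excess in the objective is $D(u^t,\tilde u^t)$, where $\tilde u^t$ is the computed dual vector. Hence $\|\tilde u^t-u^t\|_1\le\zeta$ by (1.3).

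Errors in $y^t$ lie in the range of $\Phi$, and affect neither the constraint in (2.2) nor later exact master solutions. Thus only the errors in $g^t$ and $m^t$ matter. Subtract from each computed $g^t$ its unweighted subset averages. Then $\|w^t\|\le\omega$ as before, and the $\ell_1$ errors in $g^t$ and $m^t$ are at most $4\zeta$ and $2\zeta$. So (2.10) holds with $\zeta T$ added on the right. The inequalities (2.12) and (2.13) then hold for $V_t+(T-t+1)\zeta T$ in place of $V_t$.

The rest of (iii) shows that, if $\hat\kappa\ge\kappa$, a round takes $\Delta'=\min_z\Delta(y+\Phi z)$ to at most $\Delta'/4+\zeta T^2$. After $3L+1$ rounds $\Delta'\le1/64+1/12$. One more master problem gives $\Delta\le1/4$, and the stage is accepted.

Next, $\|y^t\|\le2HR$ for any guess $\hat\kappa$. Indeed $Ay^t\le\tilde c+L$, and every state has an action with $\tilde c\le2L$. At a state where $y^t$ is largest this gives $\max y^t\le3HL$. By (2.6), every subset has a row with $u^t\ge1/K$, and there $Ay^t\ge-3L$. In the subset where $y^t$ is least this gives $\min y^t\ge-H(3L+R)$.

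The minimizer of each master problem thus lies in a known cube of side $4HR$. Since $\psi(a)\le a^2$ for $|a|\le1$, every point within $\zeta/(6NH)$ of it is accurate enough. The ellipsoid method finds a point of a sublevel set which contains a ball of radius $a$ inside a known ball of radius $a'$ in $O(N'^2\log(a'/a))$ steps (Grötschel, Lovász and Schrijver [1988]; bisection is used if $N'=1$). Here $\log(a'/a)=O(L)$, because $R\le12HL$, and each step costs $O(M+N'^2)$ operations. This dominates the other work in an iteration. ∎

Terms of (2.4) with equal rows of $A\Phi$ can be merged by adding their weights, but in general $NK$ terms may remain. Splitting each transition in two gives a master problem in which rows as well as columns are aggregated.

**THEOREM 2.3.** *For every MDP and partition there is a version of the procedure whose master problems have $2N'$ variables and at most $N'(N'+1)$ exponential terms. With exact master solutions, it finds a vector within $2^{1-s}H\rho$ of $\bar v$ in $O((\kappa+\delta\kappa_1)L^2s)$ iterations.*

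*Proof.* Fix $i\in S_n$ and an action $k$. Let $p_l$ be the distribution of the next state given that it lies in $S_l$, or any point mass in $S_l$ if this event has probability zero. For $l\ne n$ let $\theta_l$ be the probability of moving to $S_l$, divided by $\delta$. Let $\theta_n=1-\sum_{l\ne n}\theta_l\ge0$. Then

$$p(i,\cdot{:}k)=\sum_l\theta_l\big((1-\delta)p_n+\delta p_l\big).$$

Introduce new states $(i,k,l)$, and use the discount factor $\sqrt\beta$. Action $k$ at $i$ costs $c(i,k)$ and leads to $(i,k,l)$ with probability $\theta_l$. At $(i,k,l)$ every action is free, and the next state has distribution $(1-\delta)p_n+\delta p_l$. Optimal values at the old states are unchanged. Extending $v_0$ so that its residual vanishes at the new states leaves its residual unchanged at the old ones. The new horizon is at most $2H$, and the new value of $L$ is $O(L)$.

Use the subsets $S_n$ and $S_{n'}=\{(i,k,l):i\in S_n\}$, where $n'=N'+n$. The distinct rows of the new matrix $A\Phi$ are among

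$$e_n-\sqrt\beta\,e_{n'},\qquad e_{n'}-\sqrt\beta\big((1-\delta)e_n+\delta e_l\big),\qquad 1\le n,l\le N' .$$

Now take any policy and any costs bounded by 1 in the enlarged process. On the old states its value is $G_\pi f$ for some $f$ with $\|f\|\le2$. This varies by at most $2\kappa$ on each $S_n$, and by at most $2\kappa_1$ over all old states. On $S_{n'}$ the value therefore varies by at most $2+2\kappa+2\delta\kappa_1$. So the new partition has constant at most $4\kappa+2\delta\kappa_1$, and Theorem 2.2 applies. ∎

In the example of Section 1 this version needs $O(\tau(1+\Gamma)L^2s)$ iterations, however weak the coupling.

The last result shows that a different master problem cannot remove the factor $\kappa$. Call a procedure *local* if it has the following form. Each state keeps a record, which initially contains its costs and the index of its subset. In one step the record is replaced by a function of itself and of the unordered list of records of the state's immediate predecessors and successors, tagged with the directions, actions and probabilities of the arcs. The estimate of $\bar v(i)$ is a function of the record. These functions must be common to all states of a subset, but may otherwise depend on the entire problem.

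Started from zero, successive approximations and the present procedure are both local, with a bounded number of steps per iteration. The construction below adapts the chain example of Goyal and Grand-Clément [2023].

**THEOREM 2.4.** *Let $q\ge2$ and $t\ge0$ be integers, and let $1-1/q\le\beta<1$. There is an MDP with one action, $2t+q+3$ states, costs in $\{0,1\}$, and a partition into two subsets with $\kappa\le2q$, on which every local procedure has error at least $\frac14\,16^{-(t+1)/q}$ after $t$ steps.*

*Proof.* One subset is a free absorbing state. The other is a cycle $0,\dots,n-1$, with $n=2t+q+2$. From $i$ the process moves to $i-1$ modulo $n$ with probability $1-1/q$, and is otherwise absorbed. State 0 costs 1, and all other states are free. Rows of $G_\pi$ belonging to the cycle agree at the absorbing state and have mass at most $q$ elsewhere. Hence $\kappa\le2q$.

By induction on $j$, the states $j+1,\dots,n-j-1$ have equal records after $j\le t$ steps. Thus $t+1$ and $t+q+1$ receive the same estimate. With $\theta=\beta(1-1/q)$ one has $\bar v(i)=\theta^i/(1-\theta^n)$, so the values of these two states differ by at least $\theta^{t+1}(1-\theta^q)\ge\theta^{t+1}/2$. Finally, $\theta\ge(1-1/q)^2\ge16^{-1/q}$. ∎

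## 3. CONCLUSION

A primal-dual aggregation procedure has been given which converges for every discounted finite MDP and every partition. For $\varepsilon\le H\rho/2$ it reaches accuracy $\varepsilon$ in $O(\kappa L^2\log(H\rho/\varepsilon))$ iterations, whereas local procedures need order $\kappa\log(1/\varepsilon)$ steps in the worst case. For a given $\kappa$, the discount factor enters only through logarithms, and the speed of movement between subsets does not enter at all.

Three limitations remain. The constant $\kappa$ is a worst case over all policies, including poor ones. The bound for the totally aggregated master problem contains the further term $\delta\kappa_1$, and it has not been determined whether this term can be removed. Lastly, the numerical constants were chosen to keep the proof short, and no computational experience is reported.
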